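# A note on the limits of source term representation for control-and-state-constrained parabolic control problems

Claude

*Autonomous unpublished manuscript*

Source term representation replaces pointwise state constraints by mixed constraints in order to obtain square integrable Lagrange multipliers. Neitzel showed that it tolerates an additional control bound if the control depends on time only and acts through a shape function in $L^2(\Omega)$. We determine how far this extends for the heat equation on convex polytopes of dimension $n\le3$, with two-sided state bounds, a continuous upper control bound, and a Slater point. Among all shapes whose heat flow lies in $L^1(0,T,L^2(\Omega))$, $L^2$-multipliers exist for all data if and only if the shape belongs to $H^{-1}(\Omega)$. For Neumann boundary control with $n=2,3$, the multipliers lie in $L^p$ for all $p<1+2/n$, and this is sharp. For a Baire-generic continuous control bound, and for all regularization parameters at once, there is no multiplier in $L^{1+2/n}$, hence none in $L^2$, unless the control bound is redundant. For fixed parameters we also give counterexamples with polynomial bounds, in which either the state bounds or the control bound are constant. They persist under $C^2$-small perturbations of the control bound.

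## 1 Introduction

The subject of this note is a regularization of pointwise state constraints due to Tröltzsch and Yousept [19, 20] for elliptic, and to Neitzel and Tröltzsch [14] for parabolic boundary control. Its purpose is to produce Lagrange multipliers that are $L^2$-functions rather than measures. Control bounds were excluded in these works. Neitzel [13] admitted them for purely time-dependent control, while boundary control remained a gap in the theory. We show where the possible extensions of her result end.

We consider the problem

$$\min\ J(y,u)=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\nu2\|u\|_U^2\quad\text{subject to}\quad y_a\le y\le y_b,\quad u\le u_b, \tag{1.1}$$

on $Q=\Omega\times(0,T)$ with lateral boundary $\Sigma=\Gamma\times(0,T)$. The state $y=Su$ is determined either by a purely time-dependent control $u\in U=L^2(0,T)$,

$$y_t-\Delta y=u(t)e\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0, \tag{1.2}$$

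or by a boundary control $u\in U=L^2(\Sigma)$,

$$y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_ny=u\ \text{ on }\Sigma,\qquad y(\cdot,0)=0. \tag{1.3}$$

The method sets $u=S^*v$ with $v\in L^2(Q)$ and imposes $y_a\le\lambda v+y\le y_b$ in place of the state constraints. The control bound then becomes the pure state constraint $S^*v\le u_b$. For (1.2) with $e\in L^2(\Omega)$, the operator $S^*$ maps $L^2(Q)$ into $C([0,T])$. This is used in [13, Theorem 3.3] to obtain $L^2$-multipliers for the mixed constraints under a Slater condition.

One may hope that this mapping property is merely convenient. The mixed constraints confine $\lambda v+y$ to a bounded subset of $L^\infty(Q)$, so all feasible controls are continuous for (1.3) as well, and the Slater condition makes sense. However, the property turns out to be necessary for both model problems. Under the Slater condition we prove the following.

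- Let the shape $e$ in (1.2) be a distribution, or a boundary actuator, whose heat flow lies in $L^1(0,T,L^2(\Omega))$. Then $L^2$-multipliers exist for all data exactly if $e\in H^{-1}(\Omega)$ (Theorem 4.1). For smoothed shapes, which are covered by [13], the $L^2$-norm of the multiplier can grow like the $H^{-1}$-norm of the shape (Proposition 4.2).
- For (1.3) with $n=2,3$, the multipliers lie in $L^p(Q)$ for $p<1+2/n$. For a generic continuous $u_b$, the endpoint is reached only if the control bound can be dropped (Theorem 5.1). The regularization may thus destroy regularity: a problem with inactive state constraints can lose its $L^2$-multipliers for every $\lambda\in(0,1]$ (Corollary 5.2).
- For (1.3) with $n=2,3$, bounded $y_d$ and fixed parameters, the failure also occurs for open sets of smooth control bounds (Theorem 5.6).

Regular multipliers for mixed constraints together with control bounds have been obtained in many settings, see [2, 17, 15, 6]. There the bound acts on the optimization variable itself, whereas here it acts on $S^*v$. For pure state constraints, the range $p<1+2/n$ is the familiar integrability of adjoint states with measure data, cf. [3, 4]. Our positive statements combine such estimates with the arguments of [12, 13], and the main contribution lies in the converse statements.

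These do not follow from the mere presence of a measure in the optimality system. Optimality often makes such measures more regular than expected, see [5, 7]. This happens here too: without the lower state bound, boundary control does admit $L^2$-multipliers (Proposition 5.7). We are not aware of earlier nonexistence results for source term representation.

## 2 Assumptions and model problems

### 2.1 Preliminaries

We write $I=(0,T)$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $V^*=H^{-1}(\Omega)$. Norms and inner products carry no subscript in $H$ and the subscript $Q$ in $L^2(Q)$. The norm of $L^p(Q)$ is $\|\cdot\|_p$, and $p'$ is the conjugate exponent. The letter $C$ denotes generic constants, and $\asymp$ denotes two-sided estimates with positive constants.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded interval, convex polygon or convex polyhedron. The data are numbers $\nu,\lambda,\varepsilon>0$, a function $y_d\in L^2(Q)$, a continuous control bound $u_b$, and $y_a,y_b\in C(\bar Q)$ with $y_a<y_b$ in $\bar Q$ and $y_a(\cdot,0)<0<y_b(\cdot,0)$.*

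We treat both model problems together. The controls live on $D=[0,T]$ or $D=\bar\Sigma$, so that $U=L^2(D)$ and $u_b\in C(D)$.

**Assumption 2.2.** *Either $X=L^\infty(Q)$ and $p\in(1,2]$, or $X=L^\infty(I,H)$ and $p=2$. The operator $S\colon U\to L^2(Q)$ is linear and bounded, it maps $C(D)$ continuously into $X$, and $S^*$ maps $X$ compactly into $C(D)$.*

In both cases $L^\infty(Q)\subset X\subset L^{p'}(Q)$, and $SS^*$ is bounded on $L^{p'}(Q)$. For $p<2$ the latter follows by interpolation.

### 2.2 The control-to-state mappings

We begin with (1.2). Let $(\alpha_i,\phi_i)$ be the Dirichlet eigenpairs of $-\Delta$, orthonormal in $H$. A shape $e\in(H^2(\Omega)\cap V)^*$ is called *admissible* if its heat flow satisfies

$$k\in L^1(I,H),\qquad k(t):=\sum_i\exp(-\alpha_it)\langle e,\phi_i\rangle\phi_i .$$

Then

$$(Su)(t)=\int_0^tk(t-s)u(s)\,ds,\qquad (S^*v)(t)=\int_t^T(k(s-t),v(s))\,ds. \tag{2.1}$$

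Assumption 2.2 holds with $X=L^\infty(I,H)$. The bounds follow from Young's inequality, and compactness follows from the continuity of translations in $L^1(\mathbb R,H)$ and the Arzelà–Ascoli theorem. For every fixed $\tau>0$ we have

$$\int_0^\tau\|k(t)\|^2dt=\sum_i\frac{1-\exp(-2\alpha_i\tau)}{2\alpha_i}\langle e,\phi_i\rangle^2\asymp\|e\|_{V^*}^2, \tag{2.2}$$

where both sides are infinite if $e\notin V^*$.

**Example 2.3.** Every $e\in V^*$ is admissible by (2.2). A point source in $\Omega$ satisfies $\|k(t)\|\asymp t^{-n/4}$ on $I$. It is therefore admissible, and it belongs to $V^*$ only for $n=1$.

A Dirichlet actuator $y=u(t)g(x)$ on $\Sigma$, with $0\ne g\in L^2(\Gamma)$, corresponds to $\langle e,\varphi\rangle=-\int_\Gamma g\,\partial_n\varphi$. The inequality $\|\nabla\varphi\|_{L^2(\Gamma)}^2\le C\|\varphi\|_{H^1}\|\varphi\|_{H^2}$ gives $\|k(t)\|\le Ct^{-3/4}$, so $e$ is admissible. It never belongs to $V^*$, since it is nonzero and vanishes on $C_c^\infty(\Omega)$.

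For (1.3), the weak solution operator maps $L^2(\Sigma)$ continuously into $C([0,T],H)$, see [18]. We use the following known result, see [10, 16].

**Proposition 2.4.** *The Neumann heat kernel $G(x,x',t)$ of $\Omega$ is symmetric in $x,x'$, continuous on $\bar\Omega\times\bar\Omega\times(0,\infty)$, and has integral one over $\Omega$. There is $C_G\ge1$ such that for $0<t\le2T$*

$$\frac1{C_G\,t^{n/2}}\exp\Big(-\frac{C_G|x-x'|^2}{t}\Big)\le G(x,x',t)\le\frac{C_G}{t^{n/2}}\exp\Big(-\frac{|x-x'|^2}{C_Gt}\Big). \tag{2.3}$$

Integration yields, uniformly in $x\in\bar\Omega$ and $t\in I$,

$$\int_\Gamma G(x,x',t)\,dx'\le Ct^{-1/2},\qquad\int_\Omega G(x,x',t)^p\,dx'\asymp t^{-n(p-1)/2}. \tag{2.4}$$

We have $(Su)(x,t)=\int_0^t\int_\Gamma G(x,x',t-s)u(x',s)\,dx'ds$ and $S^*v=z|_{\bar\Sigma}$, where

$$z(x,t)=\int_t^T\!\!\int_\Omega G(x,x',s-t)v(x',s)\,dx'ds \tag{2.5}$$

solves $-z_t-\Delta z=v$, $\partial_nz=0$, $z(\cdot,T)=0$. For bounded $u$ it follows that

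$$Su\in C(\bar Q),\qquad |Su(x,t)|\le C\sqrt t\,\|u\|_{L^\infty(\Sigma)}. \tag{2.6}$$

Moreover, $S^*\colon L^\infty(I,H)\to C(\bar\Sigma)$ is compact. Indeed, the part $s-t<\tau$ of (2.5) has norm at most $C\tau^{1-n/4}$, and the remaining part is compact by the Arzelà–Ascoli theorem. Thus Assumption 2.2 holds with $X=L^\infty(Q)$.

## 3 The regularized problem

### 3.1 Problem formulation

Let Assumptions 2.1 and 2.2 hold. The regularized problem of [13] reads

$$\begin{gathered}\min\ f_\varepsilon(v)=\frac12\|SS^*v-y_d\|_Q^2+\frac\nu2\|S^*v\|_U^2+\frac\varepsilon2\|v\|_Q^2\\ \text{subject to}\quad y_a\le\lambda v+SS^*v\le y_b,\qquad S^*v\le u_b.\end{gathered} \tag{P$_\lambda$}$$

As in [12, 13], we pass to the variable $w=\lambda v+SS^*v$ and set

$$K=(\lambda+SS^*)^{-1},\qquad R=S^*K,\qquad F(w)=f_\varepsilon(Kw),\qquad W_{\rm ad}=\{w\in L^2(Q):y_a\le w\le y_b\}.$$

Then $(\mathrm P_\lambda)$ amounts to minimizing the strongly convex function $F$ over $W_{\rm ad}$ subject to $Rw\le u_b$. We note the identities

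$$R=(\lambda+S^*S)^{-1}S^*,\qquad\lambda Kw=w-SRw. \tag{3.1}$$

**Lemma 3.1.** *The operator $\lambda+S^*S$ is an isomorphism of $C(D)$, $R\colon X\to C(D)$ is compact, and $K$ is bounded on $X$. If $(w_j)$ is bounded in $X$ and $w_j\to w$ in $L^2(Q)$, then $Rw_j\to Rw$ uniformly.*

*Proof.* On $C(D)$, the operator $S^*S$ is compact and $\lambda+S^*S$ is injective. The Fredholm alternative and (3.1) give the first three claims. The sequence $(Rw_j)$ is relatively compact in $C(D)$ and converges to $Rw$ in $U$. $\square$

Hence the Slater condition of [13, Assumption 3.1] is meaningful in our setting.

**Assumption 3.2.** *There is $\tilde w\in W_{\rm ad}$ with $R\tilde w<u_b$ on $D$.*

Under this assumption there is a unique solution $\bar w$. We put $\bar v=K\bar w$ and $\bar u=R\bar w$. The control bound is called *redundant* if $\bar w$ minimizes $F$ on all of $W_{\rm ad}$.

### 3.2 Existence and nonexistence of regular Lagrange multipliers

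Our negative results should not depend on the space in which the control bound is dualized. We therefore keep this bound as an explicit constraint.

**Definition 3.3.** *A function $\mu\in L^1(Q)$ is a multiplier for the mixed constraints, or simply a multiplier, if*

$$\mu\ge0\ \text{ a.e. where }\bar w>y_a,\qquad\mu\le0\ \text{ a.e. where }\bar w<y_b, \tag{3.2}$$

$$\int_Q(F'(\bar w)+\mu)(w-\bar w)\ge0\quad\text{for all }w\in L^\infty(Q)\text{ with }Rw\le u_b. \tag{3.3}$$

The function $\mu_{\lambda,b}-\mu_{\lambda,a}$ from [13, Theorem 3.3] is a multiplier in this sense.

For $\eta\in C(D)^*$, the set function $E\mapsto\langle R\mathbf 1_E,\eta\rangle$ is countably additive by Lemma 3.1 and vanishes on null sets. Its density $R^*\eta\in L^1(Q)$ satisfies $\int_Qw\,R^*\eta=\langle Rw,\eta\rangle$ for all $w\in L^\infty(Q)$.

**Lemma 3.4.** *Under Assumption 3.2 a multiplier exists. Every multiplier has the form*

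$$\mu=-F'(\bar w)-R^*\eta,\qquad 0\le\eta\in C(D)^*,\qquad\operatorname{supp}\eta\subset\{\bar u=u_b\}. \tag{3.4}$$

*Proof.* We use the convex multiplier rule [11, Section 8.3]. Suppose that $\bar w$ minimizes a convex function $\Psi$ on a convex set $W\subset L^\infty(Q)$ subject to $Rw\le u_b$, and that $\tilde w\in W$. The rule provides $\eta\ge0$ with $\langle\bar u-u_b,\eta\rangle=0$ such that $\bar w$ minimizes $\Psi(w)+\langle Rw,\eta\rangle$ on $W$.

Take $\Psi=F$ and $W=W_{\rm ad}$, and define $\mu$ by (3.4). Then $\int_Q\mu(w-\bar w)\le0$ on $W_{\rm ad}$, which is (3.2). The integral in (3.3) equals $\langle u_b-Rw,\eta\rangle\ge0$. Conversely, for a given multiplier take $\Psi(w)=\int_Q(F'(\bar w)+\mu)w$ and $W=L^\infty(Q)$ to obtain (3.4). $\square$

**Proposition 3.5.** *Let Assumption 3.2 hold, and let $\|S^*v\|_{C(D)}\le C\|v\|_{p'}$ for all $v\in X$. Then every multiplier belongs to $L^p(Q)$.*

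*Proof.* By (3.1) and Lemma 3.1, the same estimate holds for $R$. Hence $R^*\eta\in L^p(Q)$ in (3.4), while $F'(\bar w)\in L^2(Q)$. $\square$

For the converse we use a condition saying that finite sets have capacity zero:

**(Z)** *There is a dense set $D_0\subset D$ such that for every finite $N\subset D_0$ and every $\delta>0$ some $v\in X$ satisfies $\|v\|_{p'}<\delta$ and $S^*v>1$ on $N$.*

The next proof combines two classical ideas. Measures of finite energy do not charge sets of capacity zero [1], and a generic perturbation localizes minimizers, cf. [9]. They apply because the two-sided mixed constraints make the feasible controls equicontinuous.

**Theorem 3.6.** *Let (Z) hold. There is a dense $G_\delta$-set $\mathcal R\subset C(D)$, independent of $\nu,\lambda,\varepsilon,y_d,y_a,y_b$, with the following property. If $u_b\in\mathcal R$ and Assumption 3.2 holds, then a multiplier in $L^p(Q)$ exists if and only if the control bound is redundant.*

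*If in addition $S^*$ maps $X$ continuously into $C^{0,\theta'}(D)$ and $0<\theta<\theta'<1$, then $\mathcal R\cap C^{0,\theta}(D)$ is dense in $C(D)$.*

*Proof.* For $j\in\mathbb N$ let $\mathcal K_j$ be the closure of $\{S^*v:\|v\|_X\le j\}$ in $C(D)$, which is compact. Let $\mathcal R_j$ consist of all $b\in C(D)$ for which there is $v_j\in X$ with

$$\|v_j\|_{p'}<1/j,\qquad S^*v_j>1\ \text{ on }\ \bigcup_{u\in\mathcal K_j}\operatorname{argmin}_D(b-u). \tag{3.5}$$

The set $\mathcal R_j$ is open, because the same $v_j$ works for all functions near $b$. Otherwise there would be $b_i\to b$, $u_i\in\mathcal K_j$ and $\xi_i\in\operatorname{argmin}(b_i-u_i)$ with $S^*v_j(\xi_i)\le1$. A limit point of $(u_i,\xi_i)$ would contradict (3.5).

To prove density, let $b\in C(D)$. The functions $b-u$, $u\in\mathcal K_j$, have a common continuous, strictly increasing modulus of continuity $\omega$. For $r>0$ choose a finite $r$-net $N\subset D_0$ of $D$ and put

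$$b_r=b+2\omega(\operatorname{dist}(\cdot,N)).$$

If $\xi\notin N$ and $\xi'\in N$ is a nearest point, then

$$(b_r-u)(\xi)\ge(b_r-u)(\xi')+\omega(|\xi-\xi'|)\qquad\text{for all }u\in\mathcal K_j.$$

Thus all minimizers of $b_r-u$ lie in $N$, and (Z) gives $b_r\in\mathcal R_j$. Since $\|b_r-b\|_{C(D)}\le2\omega(r)$, the set $\mathcal R_j$ is dense. By Baire's theorem, so is $\mathcal R=\bigcap_j\mathcal R_j$.

In the Hölder case, let $b\in C^{0,\theta'}(D)$. We may take $\omega(r)=Cr^{\theta'}$, and then $\|b_r-b\|_{C^{0,\theta}}\le Cr^{\theta'-\theta}$ for $r\le1$. Baire's theorem in the closure of $C^{0,\theta'}(D)$ in $C^{0,\theta}(D)$ gives the last claim.

Now let $u_b\in\mathcal R$, and let $\mu\in L^p(Q)$ be a multiplier. In (3.4) we have $R^*\eta\in L^p(Q)$, so $|\langle Rw,\eta\rangle|\le C\|w\|_{p'}$ for bounded $w$. By truncation and Lemma 3.1, this extends to $w\in X$. Inserting $w=\lambda v+SS^*v$ yields

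$$|\langle S^*v,\eta\rangle|\le C\|v\|_{p'}\qquad\text{for all }v\in X.$$

For $j\ge\|\bar v\|_X$ we have $\bar u\in\mathcal K_j$, and every point of $\operatorname{supp}\eta$ minimizes $u_b-\bar u$. By (3.5), $\eta(D)\le\langle S^*v_j,\eta\rangle\le C/j$. Hence $\eta=0$, and (3.2) states that $\bar w$ minimizes $F$ on $W_{\rm ad}$.

Conversely, if the bound is redundant, then $-F'(\bar w)\in L^2(Q)$ is a multiplier. $\square$

## 4 Purely time-dependent control

We can now identify the admissible shapes for which the $L^2$-regularity of [13, Theorem 3.3] remains valid.

**Theorem 4.1.** *Consider (1.2) with an admissible shape $e$. A multiplier in $L^2(Q)$ exists for all data satisfying Assumptions 2.1 and 3.2 if and only if $e\in H^{-1}(\Omega)$. If $e\notin H^{-1}(\Omega)$, then Theorem 3.6 applies with $p=2$.*

*Proof.* If $e\in V^*$, then (2.1) and (2.2) give $\|S^*v\|_{C([0,T])}\le C\|e\|_{V^*}\|v\|_Q$, and Proposition 3.5 applies.

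Let $e\notin V^*$. We verify (Z) with $D_0=[0,T)$. Let $N=\{t_1<\dots<t_l\}$ and $t_{l+1}=T$. By (2.2), the functional $v\mapsto S^*v(t_i)$ is unbounded in the $L^2(Q)$-norm on the functions $v\in X$ that vanish for $t\notin(t_i,t_{i+1})$. It therefore takes any prescribed value on such a function of arbitrarily small norm.

Choose such functions $v_l,v_{l-1},\dots,v_1$, in this order, with

$$\|v_i\|_Q<\delta/l,\qquad S^*(v_i+\dots+v_l)(t_i)=2.$$

Since $S^*v_i$ vanishes on $[t_{i+1},T]$, the sum $v$ of these functions satisfies $S^*v=2$ on $N$. This proves (Z).

It remains to give data for which the bound is not redundant. Let $y_d=0$ and $y_b=-y_a=1$. The functional $w\mapsto Rw(0)$ does not vanish on $X$, since $k\ne0$. By truncation and scaling there is $\tilde w\in W_{\rm ad}$ with $R\tilde w(0)<0$. The nonempty open set $\{u_b:u_b>R\tilde w,\ u_b(0)<0\}$ meets $\mathcal R$. For such $u_b$, Assumption 3.2 holds, and the minimizer $w=0$ of $F$ is infeasible. $\square$

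By Example 2.3, the result of [13] thus fails for every Dirichlet actuator, including a rod whose temperature is prescribed at one end. It also fails for point sources if $n=2,3$. For shapes in $L^2(\Omega)$, the obstruction appears as a lower bound.

**Proposition 4.2.** *Let $e\notin H^{-1}(\Omega)$ be admissible, and consider the smoothed shapes $e_h=k(h)\in L^2(\Omega)$, $h>0$. Fix $\nu,\lambda,\varepsilon>0$, $y_d=0$ and $y_b=-y_a=1$. There is $u_b\in C([0,T])$ such that, for all small $h$, Assumption 3.2 holds with a margin independent of $h$, and every multiplier satisfies*

$$\|\mu_h\|_Q\asymp\|e_h\|_{H^{-1}(\Omega)}.$$

*For a point source this is of order $|\log h|^{1/2}$ if $n=2$, and $h^{-1/4}$ if $n=3$.*

*Proof.* The kernel $k_h=k(\cdot+h)$ depends continuously on $h\in[0,1]$ in $L^1(I,H)$. Hence $R_h\colon X\to C([0,T])$ and $K_h\colon L^2(Q)\to L^2(Q)$ depend continuously on $h$ in the operator norm. The set $\bigcup_hR_hW_{\rm ad}$ is therefore relatively compact and has a continuous, strictly increasing modulus of continuity $\omega$.

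Take $\tilde w\in W_{\rm ad}$ with $R_0\tilde w(0)=-2m<0$, and set $u_b(t)=-m+2\omega(t)$. For small $h$ we have $R_h\tilde w\le u_b-m/2$. A feasible control can touch $u_b$ only at $t=0$. By Lemma 3.4,

$$\mu_h=-F_h'(\bar w_h)-c_hK_hk_h,\qquad c_h\ge0.$$

By (3.2), $\bar w_h$ minimizes $F_h(w)+c_h(R_hw(0)+m)$ on $W_{\rm ad}$, with value $F_h(\bar w_h)$. Comparison with $0$ and with $\tilde w$ gives

$$F_h(\bar w_h)\le c_hm\le2F_h(\tilde w).$$

The left-hand side stays away from zero as $h\to0$. Otherwise $\bar w_h\to0$ in $L^2(Q)$ along a sequence, and Lemma 3.1 would contradict $R_h\bar w_h(0)\le-m$. Thus $c_h\asymp1$. Finally, $F_h'(\bar w_h)$ is bounded in $L^2(Q)$, while (2.2) gives $\|K_hk_h\|_Q\asymp\|k_h\|_Q\asymp\|e_h\|_{V^*}\to\infty$. The orders for a point source follow from Example 2.3. $\square$

## 5 Boundary control

### 5.1 The critical exponent

From now on, $S$ is the solution operator of (1.3) and $X=L^\infty(Q)$.

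**Theorem 5.1.** *Let Assumptions 2.1 and 3.2 hold. For $n=1$, every multiplier belongs to $L^2(Q)$. For $n=2,3$, every multiplier belongs to $L^p(Q)$ for all $p<1+2/n$, and Theorem 3.6 applies with $p=1+2/n$.*

*Proof.* By (2.4), $G(x,\cdot,\cdot)\in L^p(\Omega\times(0,\tau))$ if and only if $p<1+2/n$. In that case the norm is bounded uniformly in $x$, and Proposition 3.5 applies by (2.5).

Let $n\ge2$ and $p=1+2/n$. For $\xi\in D_0=\Gamma\times[0,T)$, the kernel of $v\mapsto S^*v(\xi)$ is nonnegative and not in $L^p(Q)$. Hence there is a bounded $v_\xi\ge0$ of arbitrarily small $L^{p'}$-norm with $S^*v_\xi(\xi)>1$. Summing over $\xi\in N$ proves (Z). $\square$

**Corollary 5.2.** *Let $n\in\{2,3\}$, $\nu>0$ and $y_d=0$. There are constant state bounds and $u_b\in C(\bar\Sigma)$ with the following properties.*

1. *In (1.1) the state constraints are inactive, and the optimal control and the multiplier of the control bound are continuous.*
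2. *For all $\lambda\in(0,1]$ and $\varepsilon>0$, problem $(\mathrm P_\lambda)$ satisfies Assumption 3.2 but has no multiplier in $L^{1+2/n}(Q)$.*

*If $\Omega$ is a rectangular box, $u_b$ can be chosen Hölder continuous with any prescribed exponent less than one.*

*Proof.* For $\tilde v=-1$ we have $S^*\tilde v=t-T$. Choose $u_b\in\mathcal R$ in the nonempty open set given by $u_b>t-T$ and $\min u_b<0$.

Let $u^\circ$ solve (1.1) without state constraints, so that $u^\circ=\min(u_b,-\nu^{-1}S^*Su^\circ)$. Since $Su^\circ\in L^\infty(I,H)$, both $u^\circ$ and its multiplier $-\nu u^\circ-S^*Su^\circ$ are continuous, and $Su^\circ$ is bounded. Choose a constant

$$y_b=-y_a>\max\{\|Su^\circ\|_\infty,\ 1+\|SS^*\tilde v\|_\infty\}.$$

Then the first claim holds, and $\lambda\tilde v+SS^*\tilde v$ is a Slater point for every $\lambda\le1$. The bound is not redundant because $w=0$ is infeasible. Theorem 5.1 gives the second claim.

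For a box, repeated even reflection turns (2.5) into a heat potential on $\mathbb R^n$ with bounded density. Hence $S^*$ maps $L^\infty(Q)$ continuously into $C^{0,\theta'}(\bar\Sigma)$ for every $\theta'<1$, and the last part of Theorem 3.6 applies. $\square$

### 5.2 Examples with smooth bounds

We now show that the failure does not require a rough control bound. Fix $n\in\{2,3\}$, $\nu,\lambda,\varepsilon>0$ and $y_d\in L^\infty(Q)$. As is customary for test examples, we prescribe a Dirac measure $\eta$ first. The point is that the lower mixed constraint cuts off the singularity that $\eta$ would otherwise cause in $\bar v$. The control can then be touched from above by a smooth bound.

Choose coordinates and $r>0$ such that $\Omega\cap B_{4r}=\{x\in B_{4r}:x_n>0\}$, where $B_s$ is the ball of radius $s$ about the origin. Let $\Gamma_r=\Gamma\cap\bar B_r$ and $\nabla'=(\partial_1,\dots,\partial_{n-1},0)$. For $x_0\in\Gamma_r$ and $0<\tau<\min(1,T)$ we define

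$$\begin{aligned}\mathcal T_{x_0}\psi(x,t)&=\psi(x,t)-\psi(x_0,0)-\nabla'\psi(x_0,0)\cdot(x-x_0),\\ \rho_{x_0}(x,t)&=|x-x_0|^2+t,\\ E(x_0,\tau)&=\{(x,t)\in Q:\ t<\tau,\ 2C_G|x-x_0|^2\le t\log(1/t)\}.\end{aligned}$$

**Lemma 5.3.** *For $v\in L^\infty(Q)$ we have $\|S^*v(\cdot,0)\|_{C^{1,1/2}(\Gamma_r)}\le C\|v\|_\infty$. Suppose in addition that, for some $x_0\in\Gamma_r$ and $v_0\in\mathbb R$,*

$$\|v\|_\infty\le\Lambda,\qquad|v_0|\le\Lambda,\qquad|v-v_0|\le\Lambda t^{1/4}\ \text{ a.e. in }E(x_0,\tau).$$

*Then $|\mathcal T_{x_0}S^*v|\le C_\tau\Lambda\rho_{x_0}$ on $\bar\Sigma$, where $C_\tau$ does not depend on $v$, $v_0$, $\Lambda$ and $x_0$.*

*Proof.* Extend $v$ by zero for $t\notin I$, and let $z$ be the corresponding extension of (2.5) to all $t\in\mathbb R$. After even reflection in $x_n$, we have $-z_t-\Delta z=v$ in $B_{4r}\times\mathbb R$. Let $\hat v$ be the reflected function, set to zero outside $B_{4r}$. With the Gauss kernel $\Phi$, extended by zero to nonpositive times, put

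$$Z(x,t)=\int_0^T\!\!\int_{\mathbb R^n}\Phi(x-x',s-t)\hat v(x',s)\,dx'ds.$$

The difference $z-Z$ is bounded by $2T\|v\|_\infty$ and solves the homogeneous equation in $B_{4r}\times\mathbb R$. Its derivatives up to order two are therefore bounded by $C\|v\|_\infty$ in $B_{2r}\times\mathbb R$. The first claim now follows from

$$\|\nabla\Phi(\cdot,s)\|_{L^1}\le Cs^{-1/2},\qquad\|\nabla\Phi(\cdot+h,s)-\nabla\Phi(\cdot,s)\|_{L^1}\le C|h|^{1/2}s^{-3/4}.$$

For the second claim we may assume $v_0=0$, since $S^*v_0=v_0(T-t)$. Let $(x,t)\in\bar\Sigma$ and $\rho=\rho_{x_0}(x,t)$. If $x\notin B_{2r}$, then $\rho\ge r^2$, and the bounds already obtained suffice. Otherwise $x-x_0$ is tangential, and it remains to estimate $\mathcal T_{x_0}Z(x,t)=\iint\Theta\hat v$, where

$$\Theta(x',s)=\Phi(x-x',s-t)-\Phi(x_0-x',s)-\nabla\Phi(x_0-x',s)\cdot(x-x_0).$$

Since $\|\Theta(\cdot,s)\|_{L^1}\le2+C\sqrt{\rho/s}$, the times $s\le4\rho$ contribute at most $C\Lambda\rho$. For $s>4\rho$, Taylor's formula gives

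$$|\Theta(x',s)|\le C\rho\,s^{-1-n/2}\exp\Big(-\frac{|x'-x_0|^2}{16s}\Big).$$

Let $s<\tau$. Where $2C_G|x'-x_0|^2\le s\log(1/s)$, we have $|\hat v|\le\Lambda s^{1/4}$. Elsewhere $\exp(-|x'-x_0|^2/(32s))\le s^\beta$ with $\beta=1/(64C_G)$. Hence the times $s>4\rho$ contribute at most

$$C\Lambda\rho\Big(\int_0^\tau\frac{s^{1/4}+s^\beta}{s}\,ds+\int_\tau^T\frac{ds}s\Big)\le C_\tau\Lambda\rho.\qquad\square$$

For $\pi=(x_0,c)\in\Pi:=\Gamma_r\times[\frac12,2]$, let $w_\pi$ be the minimizer of

$$F(w)+c\,(Rw)(x_0,0)\quad\text{on }W_{\rm ad}.$$

It exists and is unique by Lemma 3.1 and strong convexity. Strong convexity and the equicontinuity of $RW_{\rm ad}$ also show that $\pi\mapsto w_\pi$ is continuous with values in $L^2(Q)$. We write $\kappa=R^*\delta_{(x_0,0)}$ and $G_0=G(x_0,\cdot,\cdot)$. By optimality, $\mu_\pi=-F'(w_\pi)-c\kappa$ satisfies (3.2) with $w_\pi$ in place of $\bar w$.

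**Lemma 5.4.** *Let $|y_a|,|y_b|\le M$. There are $C,\tau>0$, depending on the state bounds only through $M$, such that for all $\pi\in\Pi$:*

1. *$\|\mu_\pi+\frac c\lambda G_0\|_\infty\le C$, and $w_\pi=y_a$ a.e. in $E(x_0,\tau)$.*
2. *On a set of positive measure, both $y_a<w_\pi<y_b$ and $\kappa\ne0$.*

*Proof.* We apply $S$ and $S^*$ to integrable functions by means of their kernels. The semigroup property, (2.3), (2.4) and $n\le3$ give

$$S^*G_0(x,t)=\int_t^TG(x_0,x,2s-t)\,ds\le Ct^{-1/2},\qquad 0\le SS^*G_0\le C\int_0^t\frac{ds}{\sqrt{(t-s)s}}\le C.$$

From $\lambda R=S^*-S^*SS^*K$, Fubini's theorem and the symmetry of $K$ we obtain

$$\lambda\kappa=G_0-KSS^*G_0. \tag{5.1}$$

The last term is bounded by Lemma 3.1. With $v=Kw_\pi$, the gradient

$$F'(w_\pi)=K\big(\varepsilon v+SS^*(SS^*v-y_d+\nu v)\big) \tag{5.2}$$

is bounded in terms of $M$ as well. This proves the estimate in the first claim. On $E(x_0,\tau)$, (2.3) gives $G_0\ge C_G^{-1}\tau^{-(n-1)/2}$. For small $\tau$ we therefore have $\kappa>0$ and $\mu_\pi<0$ there, and hence $w_\pi=y_a$.

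For the second claim, we insert the second identity of (3.1) into (5.1) and (5.2). This yields

$$\lambda\kappa=G_0+Sg_1,\qquad\lambda\mu_\pi=-\frac\varepsilon\lambda w_\pi-cG_0+Sg_2,\qquad|g_1|,|g_2|\le Ct^{-1/2}\ \text{ on }\Sigma.$$

On a ball $\Omega'\Subset\Omega$, both $G_0$ and $Sg_2$ tend to zero uniformly as $t\to0$, by (2.3). Recall that $y_a(\cdot,0)<0<y_b(\cdot,0)$. For $x\in\Omega'$ and small $t$, the equality $w_\pi=y_a$ would thus imply $\mu_\pi>0$, and $w_\pi=y_b$ would imply $\mu_\pi<0$. Both contradict (3.2), so $y_a<w_\pi<y_b$ almost everywhere there.

Finally, $\kappa$ solves the heat equation in $Q$ and is therefore analytic in $x$. For $t<\tau$, the function $\kappa(\cdot,t)$ does not vanish identically, so its zero set is a null set. $\square$

For $u_b\in C^2(\bar Q)$ we introduce

$$L(w,\pi)=F(w)+c\,(Rw-u_b)(x_0,0),\qquad d(\pi)=\min_{w\in W_{\rm ad}}L(w,\pi)=L(w_\pi,\pi).$$

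By Lemma 3.1 and the first part of Lemma 5.3, $\nabla_\pi L$ is continuous on $W_{\rm ad}\times\Pi$, where $W_{\rm ad}$ carries the $L^2$-topology. Moreover,

$$L(w_{\pi'},\pi')-L(w_{\pi'},\pi)\le d(\pi')-d(\pi)\le L(w_\pi,\pi')-L(w_\pi,\pi).$$

As in Danskin's theorem [8], it follows that $d$ is continuous on $\Pi$ and differentiable in its relative interior, with

$$\nabla d(\pi)=\big(c\,\nabla'(Rw_\pi-u_b)(x_0,0),\ (Rw_\pi-u_b)(x_0,0)\big). \tag{5.3}$$

We call a relatively interior point $\pi$ *critical* for $u_b$ if $\nabla d(\pi)=0$.

**Lemma 5.5.** *Let $u_b^*\in C^2(\bar Q)$ admit a critical point $\pi^*$, and suppose that for some $\sigma>0$*

$$\mathcal T_{x_0}(u_b^*-Rw_\pi)\ge\sigma\rho_{x_0}\quad\text{on }\bar\Sigma\quad\text{for all }\pi=(x_0,c)\in\Pi. \tag{5.4}$$

*Then every $u_b$ in a $C^2(\bar Q)$-neighborhood of $u_b^*$ satisfies Assumption 3.2, and the only multiplier of $(\mathrm P_\lambda)$ is $\mu_\pi$ for some $\pi\in\Pi$.*

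*Proof.* Distinguishing $x\in B_{2r}$ and $x\notin B_{2r}$ as before, we find $|\mathcal T_{x_0}\psi|\le C\|\psi\|_{C^2(\bar Q)}\rho_{x_0}$ on $\bar\Sigma$. Hence (5.4) holds with $\sigma/2$ for all $u_b$ near $u_b^*$.

Suppose that $\pi$ is critical for such a bound $u_b$. By (5.3) and (5.4), $u_b-Rw_\pi\ge\frac\sigma2\rho_{x_0}$, and the contact set is exactly $\{(x_0,0)\}$. Every feasible $w$ satisfies $F(w)\ge L(w,\pi)\ge L(w_\pi,\pi)=F(w_\pi)$. Thus $\bar w=w_\pi$.

By the second part of Lemma 5.4, there is $w_1\in W_{\rm ad}$ with $\int_Q\kappa(w_1-\bar w)<0$, that is, $Rw_1(x_0,0)<u_b(x_0,0)$. Then $\bar w+s(w_1-\bar w)$ is a Slater point for small $s>0$. By Lemma 3.4, every multiplier equals $-F'(\bar w)-c'\kappa$ for some $c'\ge0$. Both this function and $\mu_\pi$ vanish on the set from the second part of Lemma 5.4. This forces $c'=c$.

It remains to find a critical point for every $u_b$ near $u_b^*$. For $u_b^*$ itself we have

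$$d(\pi)\le L(w_{\pi^*},\pi)\le F(w_{\pi^*})=d(\pi^*)\qquad\text{for all }\pi\in\Pi.$$

If equality holds throughout, then $\pi$ and $\pi^*$ have the same point $x_0$, and $w_\pi=w_{\pi^*}$. As above, $\mu_\pi$ and $\mu_{\pi^*}$ then vanish on a common set of positive measure where $\kappa\ne0$, so $\pi=\pi^*$. Thus $\pi^*$ is the only maximizer of $d$ on the compact set $\Pi$.

Replacing $u_b^*$ by $u_b$ changes $d$ by at most $2\|u_b-u_b^*\|_\infty$. For $u_b$ near $u_b^*$, the maximizers are therefore relatively interior, and hence critical. $\square$

**Theorem 5.6.** *Let $n\in\{2,3\}$, $\nu,\lambda,\varepsilon>0$ and $y_d\in L^\infty(Q)$ be given. One can choose*

- *(a) for any $y_a,y_b\in C^1(\bar Q)$ satisfying Assumption 2.1, in particular for constants, a polynomial $u_b^*$ of degree two, or*
- *(b) polynomials $y_a,y_b$ satisfying Assumption 2.1 and a constant $u_b^*$,*

*such that in either case the following holds for all $u_b$ in a $C^2(\bar Q)$-neighborhood of $u_b^*$. Assumption 3.2 is satisfied, the multiplier $\mu$ is unique, and*

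$$\mu+\frac c\lambda\,G(x_0,\cdot,\cdot)\in L^\infty(Q)\qquad\text{for some }x_0\in\Gamma,\ c\in[\tfrac12,2].$$

*In particular, $\mu\notin L^{1+2/n}(Q)$ and $\mu\notin L^2(Q)$.*

*Proof.* By Lemma 5.4 and (2.4), it suffices to verify the hypotheses of Lemma 5.5.

(a) Let $v=Kw_\pi$. On $E(x_0,\tau)$ we have $\lambda v=y_a-SRw_\pi$. By (2.6) and the Lipschitz continuity of $y_a$, it follows that $|\lambda v-y_a(x_0,0)|\le Ct^{1/4}$ there. Lemma 5.3 gives $|\mathcal T_{x_0}Rw_\pi|\le C_0\rho_{x_0}$, with $C_0$ independent of $\pi$. Put $\pi^*=(0,1)$, $u=Rw_{\pi^*}$ and

$$u_b^*(x,t)=u(0,0)+\nabla'u(0,0)\cdot x+(C_0+1)(|x|^2+t).$$

Then $\pi^*$ is critical by (5.3). Since $\mathcal T_{x_0}u_b^*=(C_0+1)\rho_{x_0}$, condition (5.4) holds with $\sigma=1$.

(b) Choose $\varphi\in C_c^\infty(B_{4r})$, even in $x_n$, such that $\varphi<1$ on $\Gamma\setminus\{0\}$ and

$$\varphi(x)=1-(x_1^2+\dots+x_{n-1}^2)+nx_n^2\quad\text{near }0.$$

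Then $\Delta\varphi=2$ near $0$. Let $z^0=\chi(t)(\varphi-t\Delta\varphi)$, where $0\le\chi\le1$ is smooth and equals one near $t=0$. If the support of $\chi$ is short enough, then $z^0(\cdot,T)=0$ and $z^0<1$ on $\bar\Sigma\setminus\{(0,0)\}$. Near $(0,0)$ we have $z^0=1-|x|^2-2t$ on $\bar\Sigma$. Keeping $z^0$ fixed and decreasing $r$, we obtain $\sigma>0$ such that

$$z^0(x_0,0)=1-|x_0|^2,\qquad\mathcal T_{x_0}z^0\le-2\sigma\rho_{x_0}\ \text{ on }\bar\Sigma,\qquad\text{for all }x_0\in\Gamma_r. \tag{5.5}$$

The function $v^0=-z_t^0-\Delta z^0$ is smooth and vanishes at $t=0$. Since $z^0$ satisfies the homogeneous Neumann condition, $S^*v^0=z^0|_{\bar\Sigma}$. By (2.6), $w^0=\lambda v^0+SS^*v^0$ is continuous with $|w^0|\le C\sqrt t$, and $Rw^0=z^0|_{\bar\Sigma}$.

For $\delta\in(0,1)$ choose a polynomial $\hat y$ with $|\hat y-w^0|\le\delta t^{1/4}$ in $\bar Q$. To find it, cut off $w^0$ near $t=0$, divide by $t$, approximate uniformly by a polynomial, and multiply by $t$. Set

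$$y_a=\hat y-\delta,\qquad y_b=\hat y+\delta.$$

These bounds satisfy Assumption 2.1. They are bounded uniformly in $\delta$, so $\tau$ in Lemma 5.4 does not depend on $\delta$.

Every $w\in W_{\rm ad}$ satisfies $\|w-w^0\|_\infty\le C\delta$. For $v=K(w_\pi-w^0)$ we thus have $\|v\|_\infty\le C\delta$, and on $E(x_0,\tau)$

$$|\lambda v+\delta|\le|\hat y-w^0|+|SR(w_\pi-w^0)|\le C\delta t^{1/4}.$$

Lemma 5.3 gives $|\mathcal T_{x_0}(Rw_\pi-z^0)|\le C\delta\rho_{x_0}$. For small $\delta$, this and (5.5) imply (5.4) for every constant $u_b^*$.

To select the constant, consider $d$ for $u_b=0$. We have

$$\Big|d(x_0,1)-\min_{W_{\rm ad}}F-1+|x_0|^2\Big|\le C\delta\qquad\text{for }x_0\in\Gamma_r.$$

For small $\delta$, the function $d(\cdot,1)$ therefore attains its maximum at a relatively interior point $x^*$ of $\Gamma_r$. With $\pi^*=(x^*,1)$, formula (5.3) gives $\nabla'Rw_{\pi^*}(x^*,0)=0$. Hence $\pi^*$ is critical for the constant $u_b^*=Rw_{\pi^*}(x^*,0)$. $\square$

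### 5.3 Further aspects

The counterexamples of this section need the state bound that is opposite to the control bound. Without it, positivity restores $L^2$-multipliers, in the spirit of the results on bottleneck problems in [2, 17].

**Proposition 5.7.** *Consider $(\mathrm P_\lambda)$ for (1.3) with $y_a=-\infty$, the control bound being understood almost everywhere. If there is a feasible point, then some $\mu\in L^2(Q)$ satisfies (3.2) and (3.3).*

*Proof.* Let $w_\gamma$ minimize $F(w)+\frac\gamma2\|(Rw-u_b)_+\|_U^2$ subject to $w\le y_b$. The minimal values do not exceed $F(\bar w)$. Thus $(w_\gamma)$ is bounded, its weak limit points for $\gamma\to\infty$ equal $\bar w$, and strong convexity gives $w_\gamma\to\bar w$ in $L^2(Q)$.

Put $\eta_\gamma=\gamma(Rw_\gamma-u_b)_+$ and $\mu_\gamma=-F'(w_\gamma)-KS\eta_\gamma$. Then $\mu_\gamma\ge0$, $(\mu_\gamma,y_b-w_\gamma)_Q=0$, and

$$\lambda\mu_\gamma+SS^*\mu_\gamma+S\eta_\gamma=-f_\varepsilon'(Kw_\gamma).$$

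All three terms on the left are nonnegative, so $(\mu_\gamma)$ is bounded in $L^2(Q)$. If $Rw\le u_b$, then

$$(F'(w_\gamma)+\mu_\gamma,w-w_\gamma)_Q=(\eta_\gamma,Rw_\gamma-Rw)_U\ge0.$$

Any weak limit point of $(\mu_\gamma)$ therefore has the required properties. $\square$

One question remains open. The bound in Corollary 5.2 works for all $\lambda\le1$ and all $\varepsilon$, but we only obtain it continuous or Hölder continuous. The smooth bounds in Theorem 5.6 depend on the parameters, and the contact takes place at $t=0$. We do not know whether a single set of smooth data with a Slater point can rule out $L^2$-multipliers for all small $\lambda$.
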